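\documentclass[a4paper,11pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Simulating a die roll with boundedly many coins\\ and one spare flip}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that a bounded number of coins, with algebraic biases depending on $n$, can adaptively simulate a fair $n$-sided die in at most $\lceil\log_2 n\rceil+1$ flips. Neither dropping the last flip nor bounding the number of unfair flips is possible for all $n$.
\end{abstract}

A \emph{$p$-coin}, for a real $0<p<1$, shows heads with probability $p$; it is \emph{unfair} if $p\neq 1/2$. A \emph{simulation} of a fair $n$-sided die is a finite binary tree with a coin at each internal node and a face at each leaf, such that every face is reached with probability exactly $1/n$. Thus the next coin may depend on the previous outcomes. The number of \emph{flips} is the height of the tree, and the number of \emph{coins} is the number of distinct biases. We write $\log$ for $\log_2$.

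At least $\lceil\log n\rceil$ flips are needed. Viglietta~\cite{V} uses two coins and $3\lfloor\log n\rfloor+2$ flips, at most one of them unfair. Earlier, Feldman et al.~\cite{F} had achieved $O(\log n)$ flips with two rational coins or a single irrational one; see also~\cite{GV,U}. Itoh~\cite{I} achieves $\lceil\log n\rceil$ flips with as many coins as there are ones in the binary expansion of $n$, and shows that so many are needed when $n=2^d-1$, $d\geqslant3$. To our knowledge, no published simulation with boundedly many coins takes $\log n+O(1)$ flips.

We show that one spare flip brings Itoh's $\log n$ coins down to a constant. More precisely, Theorem~\ref{t:upper} determines, up to an additive constant, how many coins are needed when a fraction $\varepsilon$ of the leaves is spare. Theorem~\ref{t:lower} shows that, with boundedly many coins and boundedly many unfair flips as in~\cite{V}, the bound $\log n+O(1)$ is out of reach. Our constant number of coins is large, and we do not know whether the biases can be made rational. We borrow three devices: assembling probabilities digit by digit~\cite{KY}, leaving all remainders to one face~\cite{F}, and splitting the faces according to the binary digits of $n$~\cite{I}.

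A \emph{source} of height $h$ and mass $M>0$ is a complete binary tree of height $h$ with a coin at each internal node. Its $2^h$ leaves are \emph{tokens}, and the \emph{mass} of a token is $M$ times its probability. Equivalently, it is $M/2^h$ times one \emph{factor} per flip, which for a $p$-coin is $2p$ for heads and $2(1-p)$ for tails. A branch that stops early is padded with fair flips, whose factor is $1$. The \emph{fraction} of tokens with a given property is computed as if all flips were fair. The \emph{precision} of a dyadic rational $\gamma$ is the least $k\geqslant0$ with $2^k\gamma\in\mathbb Z$. For tuples we write $\sigma^e=\sigma_1^{e_1}\cdots\sigma_d^{e_d}$, where the $e_i$ are non-negative integers.

We will build $O(1)$ sources with $O(n)$ tokens and total mass $n$, and split the tokens into sets of mass $1$. The main source flips a nearly fair coin until the mass falls just below a number $3^b/2^a$, usually with small $a$ and $b$. Other sources supply the difference. We begin with two facts needed to control this walk.

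\begin{proposition}\label{p:net}
There is a constant $\kappa$ such that, for every integer $Q\geqslant2$, the numbers $b\log3$, with $b$ an integer in $[0,Q^\kappa]$, cut $\mathbb R/\mathbb Z$ into arcs of length at most $1/Q$.
\end{proposition}
\begin{proof}
Let $\|\cdot\|$ be the distance to the nearest integer. By Baker's theorem~\cite[Theorem~3.1]{B}, there is a constant $\kappa'$ such that $\|b\log3\|\geqslant(2b)^{-\kappa'}$ for all integers $b\geqslant1$. By Dirichlet's theorem, $\eta=\|b_0\log3\|\leqslant1/Q$ for some $1\leqslant b_0\leqslant Q$. It suffices to take $b=ib_0$ with $0\leqslant i\leqslant1/\eta$, and these values are at most $Q^{2\kappa'+1}$.
\end{proof}

\begin{proposition}\label{p:hit}
Let $m=2u+1$, and consider the random walk on $\mathbb Z$ with steps $X-u-1$, where $X$ is binomial with parameters $m$ and $1/2$. Let $1\leqslant g\leqslant m/64$, and let $A\subseteq\mathbb Z$ meet every set of $g$ consecutive integers. From any starting point, with probability at least $1/20$, the walk lands in $A$ at one of its first $g$ steps and stays within distance $4\sqrt{gm}$ of its start throughout these steps.
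\end{proposition}
\begin{proof}
Passing to a subset, we may assume that $A$ is unbounded in both directions and that its consecutive elements differ by at least $g$ and at most $2g$. The distribution $f$ of the position after $s$ steps is unimodal, with maximum at most $F_s=1/\sqrt{sm}$. Hence
$$\frac1{2g}-F_s\leqslant\sum_{a\in A}f(a)\leqslant\frac1g+2F_s.$$
For the lower bound, compare $f(a)$ with the average of $f$ on the adjacent gap away from the mode; this misses only the gap containing the mode. For the upper bound, use the gap toward the mode, except for the two elements surrounding the mode.

Since $F_1+\dots+F_g\leqslant2\sqrt{g/m}\leqslant1/4$, the expected number of landings in $g$ steps is between $1/4$ and $3/2$, from any start. Conditioning on the first landing, we see that one occurs with probability at least $(1/4)/(1+3/2)=1/10$. A step has mean $-1/2$ and variance $m/4$. By Kolmogorov's inequality, the centered walk moves farther than $3\sqrt{gm}$ within $g$ steps with probability at most $1/36$. The drift is at most $g/2\leqslant\sqrt{gm}$, and $1/10-1/36>1/20$.
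\end{proof}

Let $\ell=\lceil\log n\rceil$ and $u=\lfloor\ell^{1/3}\rfloor$. Suppose that $\sigma\in(0,1]^d$ is fixed and that the mass of a token is given in the form $\gamma\sigma^e$, with $\gamma\leqslant1/8$ dyadic. The \emph{rank} of the token is then the maximum of $e_1,\dots,e_d$ and the precision of $\gamma$.

\begin{lemma}\label{l:walk}
Let $n$ be large and $2n/5\leqslant M\leqslant n$. There are $\rho>1$, $\alpha,\beta\in[1-3/u,1]$, and a source with two coins, height $\ell+17$, and mass in $[(1-3/u)M,M]$, whose tokens have masses $\rho^{-i}\leqslant1/16$ with integers $0<i\leqslant33u$. They are divided into \emph{good} and \emph{bad} tokens so that, uniformly in $M$:
\begin{itemize}
\item[(i)] with respect to $\sigma=(\alpha,\beta)$, every good token has rank $(\log u)^{O(1)}$, and $O(n/k^{12})$ good tokens have rank at least $k$, uniformly in $k\geqslant1$;
\item[(ii)] for every fixed $r$, there are $O(n/\ell^r)$ bad tokens.
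\end{itemize}
\end{lemma}
\begin{proof}
The quantity $(1+\delta)(1-\delta^2)^u$ is greater than $1$ at $\delta=1/(2u)$ and smaller than $1$ at $\delta=1/u$. Choose $\delta$ in between where it equals $1$, and let $\rho=(1+\delta)/(1-\delta)$, so that $1/u<\ln\rho<3/u$. We flip a $((1+\delta)/2)$-coin in blocks of $m=2u+1$ flips. A block with $X$ heads has factor
$$(1+\delta)^X(1-\delta)^{m-X}=\rho^{X-u-1}.$$
Give the source the largest mass $2^{\ell+17}\rho^{S_0}\leqslant M$ with $S_0\in\mathbb Z$. Then a token has mass $\rho^S$, where $S$ is the point at which we stop the walk of Proposition~\ref{p:hit}, started at $S_0$.

Let $v=\lceil\log_\rho2\rceil$ and $w=\lfloor\log_\rho3\rfloor$. Then $\alpha=2\rho^{-v}$ and $\beta=\rho^w/3$ lie in $(1/\rho,1]$. Also $v\leqslant u$, $w\leqslant 2v$, and $w/v=\log3+O(1/u)$. For $1\leqslant j\leqslant J=\lfloor(\log u)^2\rfloor$, let
$$Q_j=100j^4,\qquad g_j=\left\lfloor\frac m{64j^4}\right\rfloor,\qquad A_j=\{bw-av: a,b\in\mathbb Z,\ 0\leqslant b\leqslant Q_j^\kappa\}.$$
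For these $b$ and large $n$ we have $|bw/v-b\log3|\leqslant1/(2Q_j)$. By Proposition~\ref{p:net}, consecutive elements of $A_j$ differ by at most $\lfloor2v/Q_j\rfloor\leqslant g_j$.

We run the walk in stages $j=1,\dots,J$. Stage $j$ ends as soon as the walk lands in $A_j$, gets farther than $m/(2j^2)$ from where the stage began, or completes $g_j$ steps in the stage. If it lands in $A_j$ we stop, and the resulting tokens are good. If stage $J$ ends without a landing, they are bad. Overriding these rules, we stop after any step longer than $u^{2/3}$, and declare the tokens bad. There are at most $m$ steps, hence at most $m^2\leqslant\ell$ flips.

By Proposition~\ref{p:hit}, the fraction of tokens that pass $j$ stages without a landing is at most $(19/20)^j$. By Hoeffding's inequality, the fraction of bad tokens is thus at most $(19/20)^J+2m\exp(-u^{1/3}/2)$, which proves (ii).

On every branch,
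$$|S-S_0|\leqslant\sum_{j\geqslant1}\frac m{2j^2}+Ju^{2/3}+u+1\leqslant3u.$$
As $2^{-20}\leqslant\rho^{S_0}\leqslant2^{-17}$ and $\rho^{3u}<\exp(9)<2^{13}$, all masses lie in $[2^{-33},2^{-4}]$. In particular, $0<-S\leqslant33v\leqslant33u$. A good token of stage $j$ has $S=bw-av$ with $0\leqslant b\leqslant Q_j^\kappa$, and so $0<a\leqslant2b+33$. Its mass is
$$\rho^{bw-av}=\frac{3^b}{2^a}\,\alpha^a\beta^b.$$
Since $a+b=o(u)$, we have $\alpha^a\beta^b\geqslant1/2$ and $3^b/2^a\leqslant1/8$. The rank is at most $2Q_j^\kappa+33$. This grows polynomially in $j$, while the fraction of tokens reaching stage $j$ decays exponentially, and (i) follows.
\end{proof}

\begin{lemma}\label{l:mint}
Let $d\geqslant0$, $D\geqslant2$, $h\geqslant2(d+4)D$, and $\omega,\sigma_1,\dots,\sigma_d\in(0,1]$. There is a source, called a \emph{mint}, with at most $d+5$ coins, height $h$, and mass $2^h\omega/P$, where $P\in[1,2^{d+4}]$ is independent of $\omega$. Some of its tokens are assigned a \emph{type}, and the following hold.
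\begin{itemize}
\item[(i)] For $0\leqslant j<D^4$ and $e\in\{0,\dots,D-1\}^d$, the tokens of type $(j,e)$ have mass $\omega2^{-j}\sigma^e$. There are at least $2^h(2k+2)^{-2d-8}$ of them, where $k=\max\{j,e_1,\dots,e_d\}$.
\item[(ii)] The masses of all tokens are at most $\omega$, take at most $(2D+1)^{d+4}$ values, and are monomials with exponents at most $D$ in a common list of $3d+13$ numbers from $(0,1]$.
\item[(iii)] If $d=0$, every token with no type has mass at most $2^{-D}$.
\end{itemize}
\end{lemma}
\begin{proof}
For $\tau\in(0,1]$, let $p\geqslant q$ satisfy $p+q=1$ and $4pq=\tau$. A \emph{$\tau$-run} flips a $p$-coin until heads outnumber tails or $2D$ flips have been made. If heads first lead at flip $2i+1$, where $0\leqslant i<D$, we say that the run has \emph{result} $i$. Its factor is then $2p\,\tau^i$. By the ballot theorem, this happens for a fraction
$$\frac1{i+1}\binom{2i}i2^{-2i-1}\geqslant\frac1{(2i+2)^2}$$
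of the tokens. A run with no result has factor $2p\cdot\tau^D(q/p)^i(2p)^{-1}$ for some $0\leqslant i\leqslant D$.

The mint performs one run for each $\tau$ in the list
$$2^{-1},\ 2^{-D},\ 2^{-D^2},\ 2^{-D^3},\ \sigma_1,\ \dots,\ \sigma_d,$$
and $P$ is the product of the corresponding numbers $2p$. A token has type $(j,e)$ if its results are the four base-$D$ digits of $j$, least significant first, followed by $e_1,\dots,e_d$. All claims follow by multiplying over the runs. The list in (ii) consists of $\omega$ and the numbers $\tau$, $q/p$, $(2p)^{-1}$ of each run.
\end{proof}

\begin{lemma}\label{l:round}
Let $d,D,h,\sigma$ be as in Lemma~\ref{l:mint}. Consider a set of tokens, each with a mass $\gamma\sigma^e$ where $\gamma\leqslant1/8$ has precision less than $D^4$ and all $e_i<D$. Suppose that at most $2^h(2k+2)^{-2d-8}$ of them have rank at least $k$, for every $k\geqslant1$. Then each can be completed to a set of mass exactly $\gamma$, using disjoint sets of tokens from at most $d$ mints, the $i$-th of which has $\omega=1-\sigma_i$.
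\end{lemma}
\begin{proof}
We omit the $i$-th mint if $\sigma_i=1$. If $\gamma=\sum_{j\in B}2^{-j}$ is the binary expansion, then
$$\gamma-\gamma\sigma^e=\sum_{i=1}^d\ \sum_{j\in B}\ \sum_{f=0}^{e_i-1}(1-\sigma_i)\,2^{-j}\sigma_1^{e_1}\cdots\sigma_{i-1}^{e_{i-1}}\sigma_i^f.$$
So each given token requests at most one token of each type from each mint. A type whose largest entry is $k$ is requested only by tokens of rank at least $k$. By Lemma~\ref{l:mint}(i), all requests can be met.
\end{proof}

\begin{lemma}\label{l:main}
There is an integer $C$ such that, for every $n$, a fair $n$-sided die has a simulation with at most $C$ coins, all of algebraic bias, and at most $\lceil\log n\rceil+C$ flips.
\end{lemma}
\begin{proof}
Any distribution on $s$ outcomes can be produced with $s-1$ coins and at most $s-1$ flips, by accepting or rejecting the outcomes in turn. So we may assume that $n$ is large. For the same reason, it suffices to construct $O(1)$ sources of total mass $n$, each with $O(1)$ coins and height $\ell+O(1)$, and $n-1$ disjoint sets of their tokens, each of mass $1$. We then select a source with probability proportional to its mass, and assign the remaining tokens to the last face. All biases and source masses below are algebraic, and sources of mass $0$ are omitted.

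Let $H=\lfloor\sqrt\ell\rfloor$. All mints have height $h=\ell+C_0$, where the constant $C_0\geqslant17$ is so large that Lemma~\ref{l:walk} gives at most $2^{h-1}(2k+2)^{-12}$ good tokens of rank at least $k$, for all $k\geqslant1$. Every token will end up as \emph{change}, as \emph{dust}, or in a \emph{bundle}. A bundle is a set of tokens whose total mass is dyadic and at most $1/8$.

\smallskip\noindent\emph{Step 1: the change.}
Take a mint with $d=0$ and $D=H$, where $\omega$ is the power of $2$ for which its mass $W$ lies in $(n/4,n/2]$. Note that $\omega\leqslant8n/2^h\leqslant1$. Its tokens that have a type are the change. We call the others \emph{scrap}.

\smallskip\noindent\emph{Step 2: the good tokens.}
Take the source of Lemma~\ref{l:walk} with $M=n-W-n/u^{1/3}$. Lemma~\ref{l:round}, with $\sigma=(\alpha,\beta)$ and $D=\lfloor u^{1/100}\rfloor$, completes every good token to a bundle. The unused tokens of these mints, each of mass at most $3/u$, are also scrap. By Lemma~\ref{l:mint}, all the scrap has total mass $O(n/u)$, its masses take $O(\ell^2)$ distinct values, and the sum of these values is at most
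$$(2H+1)^42^{-H}+2(2D+1)^6\cdot\frac3u=O(u^{-9/10}).$$

\smallskip\noindent\emph{Step 3: most of the scrap.}
Let $z$ be the largest power of $2$ not exceeding $\sqrt u$, and let $N_t=2^\ell/z^t$. We perform rounds $t=1,\dots,1400$, maintaining that the scrap has mass at most $N_t/8$ before round $t$. This holds for $t=1$. In round $t$ we deal the scrap tokens of each mass equally into $N_t$ piles, leaving fewer than $N_t$ tokens of that mass. The piles have a common mass $y\leqslant1/8$. A new source that uses only the fair coin, with $N_t$ tokens of mass $1/8-y$, completes them to bundles. The remaining scrap has mass $O(N_tu^{-9/10})$, which is at most $N_{t+1}/8$.

The new sources have total mass $O(n/\sqrt u)$. Since $z=\Theta(\ell^{1/6})$, the number of scrap tokens left at the end is $O(N_{1400}\ell^2)=O(n/\ell^{225})$.

\smallskip\noindent\emph{Step 4: the bad tokens and the remaining scrap.}
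There are $O(n/\ell^{225})$ such tokens. Those of mass less than $2^{-2\ell}$ are dust. By Lemmas~\ref{l:walk} and~\ref{l:mint}(ii), each of the others has a mass $x^e\leqslant1/16$ with all $e_i\leqslant H$, where $x$ is a common list of $1+13+2\cdot19=52$ numbers from $(0,1]$.

Round $x_i$ up to a multiple $\tilde x_i$ of $2^{-2\ell-\lceil\log(1/x_i)\rceil}$, and let $\sigma_i=x_i/\tilde x_i$. Then $0\leqslant1-\sigma_i\leqslant2^{-2\ell}$, and $x^e=\gamma\sigma^e$ with $\gamma=\tilde x^e\leqslant2x^e\leqslant1/8$. The precision of $\gamma$ is at most
$$\sum_ie_i\bigl(2\ell+1+\log(1/x_i)\bigr)\leqslant52H(2\ell+1)+2\ell<H^4\leqslant\ell^2.$$
Since $(2k+2)^{112}=O(\ell^{224})$ for $k\leqslant\ell^2$, Lemma~\ref{l:round} applies with $d=52$ and $D=H+1$, and completes these tokens to bundles. Its mints have total mass $O(2^{h-2\ell})=o(1)$, and their unused tokens are dust.

\smallskip\noindent\emph{Step 5: the total mass.}
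The sources built so far have total mass $n-R$, where $R=(1+o(1))n/u^{1/3}$. Let $N'$ be the least power of $2$ that is at least $8R$, and round $R/N'$ down to a multiple $y'$ of $2^{-\lceil225\log\ell\rceil}$. Add a source with $N'$ tokens of mass $y'$. The mass still missing is $R'\leqslant n/\ell^{225}$. Let $N''$ be the least power of $2$ that is at least $8n/\ell^{225}$, round $R'/N''$ down to a multiple $y''$ of $2^{-2\ell}$, and add a source with $N''$ tokens of mass $y''$. Each token of these two sources is a bundle by itself. The mass still missing is $o(1)$, and we supply it as a single token of dust, in a source of height $0$.

\smallskip\noindent\emph{Step 6: the faces.}
The change has mass $W-o(n)$, so the bundles have total mass at most $3n/4+o(n)<7(n-1)/8$. Hence we can put them greedily into $n-1$ boxes of capacity $1$. The dust has total mass less than $1$, so the total room left in the boxes is at most the mass of the change.

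Every bundle mass has precision less than $H^4$. Apart from the bundles of Step~2, there are $O(n/u^{1/3})$ bundles of precision $O(\log\ell)$, and $O(n/\ell^{225})$ others. By the choice of $C_0$, for each $k\geqslant1$ at most $2^h(2k+2)^{-8}$ bundles have precision at least $k$. The room in a box can have a non-zero binary digit of value $2^{-k}$ only if the box contains such a bundle. With $\omega$ as in Step~1, Lemma~\ref{l:mint}(i) therefore lets us fill every such digit with $2^{-k}<\omega$ by one change token of mass $2^{-k}$.

Now the room in each box is a multiple of $\omega$. The masses of the unused change tokens are powers of $2$ not exceeding $\omega$. By repeatedly merging two equal masses smaller than $\omega$, we group them into packets of mass $\omega$, with less than $\omega$ left over. The total room is still at most the mass of the unused change, so these packets suffice to fill all the boxes exactly.
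\end{proof}

For $0<\varepsilon\leqslant1/2$, let $c(\varepsilon)$ be the least number such that, whenever $n\leqslant(1-\varepsilon)2^L$, a fair $n$-sided die has a simulation with at most $c(\varepsilon)$ coins and $L$ flips.

\begin{theorem}\label{t:upper}
We have $c(\varepsilon)=\log(1/\varepsilon)+O(1)$, and the upper bound holds with algebraic biases. In particular, every fair $n$-sided die has a simulation with $O(1)$ coins and at most $\lceil\log n\rceil+1$ flips.
\end{theorem}
\begin{proof}
Let $C$ be as in Lemma~\ref{l:main}, let $t=\lceil\log(1/\varepsilon)\rceil+C$, and let $k=\max\{0,L-t\}$. Write $n=2^{k_1}+\dots+2^{k_s}+r$ with $L>k_1>\dots>k_s\geqslant k$ and $0\leqslant r<2^k$, so that $s\leqslant t$. If $r>0$, then $k=L-t$ and
$$2^{k_1}+\dots+2^{k_s}+2^{k+C}\leqslant n+\varepsilon2^L\leqslant2^L.$$
By Kraft's inequality, there is a binary tree with $s$ internal nodes whose leaves have depths at most $L-k_1,\dots,L-k_s,L-k-C$. With one coin per internal node, we give the leaves probabilities $2^{k_1}/n,\dots,2^{k_s}/n,r/n$. At the $i$-th leaf, for $i\leqslant s$, we make $k_i$ fair flips. At the last one we roll an $r$-sided die by Lemma~\ref{l:main}. If $r=0$, we omit the last leaf. At most $t+1+C$ coins are used.

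The lower bound is essentially Itoh's~\cite{I}; we include a proof for real biases. Let $L=\lfloor\log(1/\varepsilon)\rfloor$ and $n=2^L-1$. Pad a simulation to a complete tree of height $L$, and regard it as a source of mass $n$. All tokens have mass $1$, except for two of masses $1-x$ and $x$, with $1/2\leqslant x<1$. Let their lowest common ancestor have height $j$. At the ancestor of height $i$ of the first token, the ratio of the smaller to the larger probability of the coin is $1-x2^{1-i}$ if $i<j$, and $1-2^{1-i}$ if $i>j$. These ratios are distinct and less than $1$, so there are at least $L-1$ unfair coins.
\end{proof}

The last argument also shows that boundedly many coins cannot do without the spare flip. Finally, we show that the long sequences of unfair flips in Lemma~\ref{l:walk} cannot be avoided.

\begin{theorem}\label{t:lower}
For every positive integer $C$ there are infinitely many $n$ such that any simulation of a fair $n$-sided die with at most $C$ coins and $\lceil\log n\rceil+C$ flips makes more than $C$ unfair flips in expectation.
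\end{theorem}
\begin{proof}
Suppose otherwise, and take a simulation violating the claim for each $n=\lfloor2^\ell\pi/4\rfloor$ with $\ell$ large. Pad it with fair flips to a complete tree of height $\ell+C$. The average number of leaves per face is $\lambda_\ell=2^{\ell+C}/n$, which tends to the transcendental number $\lambda=2^{C+2}/\pi$. Let $p_\ell\in[0,1]^C$ list the unfair biases, with dummy entries if necessary.

Describe a leaf by the vector $(a,b)\in\mathbb N^{2C}$ counting the heads and tails of each unfair coin. Let $\Omega$ be the one-point compactification of $\mathbb N^{2C}$. Listing its leaves makes each face a point $t$ of the countable space $\coprod_{k\geqslant1}\Omega^k$. For any point $t$ of this space, let $f_t(x)$ be the sum of the integer polynomials
$$\prod_{i=1}^C(2x_i)^{a_i}(2-2x_i)^{b_i}$$
over the finite entries $(a,b)$ of $t$. Let $f_t^K(x)$ be the same sum, restricted to entries with $\sum_i(a_i+b_i)\leqslant K$. For $x\in[0,1]^C$, it is non-negative, continuous in $(t,x)$, and increases to $f_t(x)$ as $K\to\infty$.

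Let $\mu_\ell$ be the distribution of $t$ for a uniformly random face. If the biases are changed to $x$, a face $t$ gets probability $f_t(x)/2^{\ell+C}$. Hence $f_t^K(p_\ell)\leqslant\lambda_\ell$ for every face, and
$$\int f_t^K(p_\ell)\,d\mu_\ell\geqslant\Bigl(1-\frac CK\Bigr)\lambda_\ell,\qquad\int f_t^K(x)\,d\mu_\ell\leqslant\lambda_\ell\quad\text{for all }x\in[0,1]^C.$$
The first of these is Markov's inequality for the number of unfair flips. The second holds because probabilities add up to $1$.

Since $\lambda_\ell$ is bounded, the measures $\mu_\ell$ are tight. Along a subsequence, $p_\ell\to p$ and $\mu_\ell$ converges weakly to a probability measure $\mu$. The three inequalities pass to the limit, the first two because the variables $f_t^K(p_\ell)$ are bounded and converge in distribution, and the last by Fatou's lemma. Letting $K\to\infty$, we find that $f_t(p)=\lambda$ for every atom $t$ of $\mu$, and that $\int f_t(x)\,d\mu\leqslant\lambda$ for all $x\in[0,1]^C$.

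Let $V$ be the set of $x\in[0,1]^C$ at which the polynomials $f_t$ of all atoms agree. By Hilbert's basis theorem, $V$ is cut out of the cube by finitely many equations with integer coefficients. The common value is at most $\lambda$ on $V$, and equals $\lambda$ at $p\in V$. So $\lambda$ is the maximum of an integer polynomial on $V$. By the Tarski--Seidenberg theorem such a maximum is algebraic, a contradiction.
\end{proof}

\end{document}
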